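# A Hybrid Forward–Backward Algorithm Accelerated by a Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial hybrid forward–backward methods solve a strongly monotone variational inequality over the zeros of the sum of a maximally monotone and a cocoercive operator. The usual theory bounds the length of the inertial step by $\tau_n=o(\eta_n)$, where the hybrid weights $\eta_n$ are not summable. We show that prescribed schedules of this kind exclude every worst-case objective rate $O(n^{-1-\varepsilon})$. We then find the exact conditions for the inertial coefficient $\min\{1,\tau_n/\|p_n-p_{n-1}\|\}$. For regular decreasing schedules in an infinite-dimensional Hilbert space, strong convergence holds on all such problems if and only if $\tau_n^2+|\tau_n-\tau_{n+1}|=o(\eta_n)$ and $\sum\eta_n=\infty$. For composite convex problems with step size at most $1/L$, the last condition becomes $\sum(\eta_n+n\tau_n^2)=\infty$. In this case the bound on the inertial step itself produces acceleration. Suitable schedules give strong convergence together with the objective rate $o(\omega_n/n^2)$, where $\omega_n\to\infty$ as slowly as desired. The selecting operator needs only strong monotonicity and linear growth.

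**Keywords:** forward–backward method; hybrid steepest descent; clipped inertia; acceleration; strong convergence

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to2^H$ is maximally monotone, and $B:H\to H$ is $\rho$-cocoercive, that is, $\langle Bx-By,x-y\rangle\ge\rho\|Bx-By\|^2$. The set $\Omega=(A+B)^{-1}(0)$ consists of the fixed points of the forward–backward operator
$$T=(Id+\nu A)^{-1}(Id-\nu B),\qquad 0<\nu<2\rho .$$
A strongly monotone operator $S$ selects one of them through the problem
$$\text{find } a\in\Omega\text{ such that }\langle Sa,x-a\rangle\ge0\quad\forall x\in\Omega. \tag{1}$$

Liu, Qin and Yao [1] combined the hybrid steepest descent method of Yamada [2] with the inertial step of Alvarez and Attouch [3]. After a constant is absorbed into $S$, their iteration reads
$$w_n=p_n+\mu_n(p_n-p_{n-1}),\qquad q_n=Tw_n,\qquad p_{n+1}=q_n-\eta_nSq_n. \tag{2}$$
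They prescribe the *length* of the inertial step by taking $\mu_n=\tau_n/\|p_n-p_{n-1}\|$ [1, Remark 2]. Their strong convergence theorem assumes
$$\eta_n\to0,\qquad\eta_{n+1}=O(\eta_n),\qquad\sum\eta_n=\infty,\qquad\tau_n=o(\eta_n). \tag{3}$$
Inertia is introduced to accelerate the method, and their experiment suggests that it does. Under (3), however, it is an asymptotically negligible perturbation. Two questions arise. How long may the inertial step be? Can a rule that controls only its length accelerate?

The established route to acceleration is a coefficient $\mu_n\approx1-\alpha/n$ [4,5]. Suppose that $\Omega$ is the set of minimizers of a composite convex function $F$. Without inertia, Sabach and Shtern [6] obtained the objective rate $O(1/n)$ for selection by a contraction. Merchav and Sabach [7] obtained rates slower than $1/n$ with subgradients of a nonsmooth selecting function. Boţ, Chenchene, Csetnek and Hulett [8] reached $o(n^{-2})$ and weak convergence for convex selecting functions, under a growth or Attouch–Czarnecki condition. Shehu [9] recently proved $o(n^{-2})$ and strong convergence without such a condition for the anchor $Sx=x-b$; see also [10]. For operators that are not gradients, [11] gives gap estimates of order $1/n$ up to logarithms. Residual rates and weak ergodic convergence are obtained in [12] under a Fitzpatrick-gap summability condition.

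We study (2) with
$$\mu_n=\min\{1,\ \tau_n/\|p_n-p_{n-1}\|\}. \tag{4}$$
The previous displacement is kept in full unless it exceeds the speed limit $\tau_n$. Formally, this discretizes
$$\ddot p+N_{\tau(t)\mathbb B}(\dot p)+(A+B)p+\eta(t)Sp\ni0,$$
where $N_{\tau\mathbb B}$ is the normal cone to the ball of radius $\tau$. There is no viscous friction. Our results are as follows.

1. The requirement $\tau_n=o(\eta_n)$ can be relaxed to $\tau_n^2+|\tau_n-\tau_{n+1}|=o(\eta_n)$ (Theorem 1).
2. For composite convex problems with $\nu\le1/L$, the weights $\eta_n$ may be summable. For any prescribed $\omega_n\to\infty$, one schedule gives strong convergence and $F(q_n)-\min F=o(\omega_n/n^2)$ for every strongly monotone $S$ of linear growth (Theorem 2). The operator $S$ need not be a gradient or continuous, and its constants need not be known.
3. For regular schedules in infinite dimension, our convergence conditions are necessary and sufficient (Theorem 3).
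4. Prescribed schedules satisfying (3) cannot guarantee any rate $O(n^{-1-\varepsilon})$ (Proposition 1).
5. Without the hybrid term, and given a bound on the distance to $\Omega$ on a sublevel set, the speed limit attains the classical accelerated orders (Theorem 4).

For the anchor $Sx=x-b$, the rate in [9] is better than ours by the arbitrarily slow factor $\omega_n$.

Online caps on $\mu_n$ are standard safeguards [3,13,14]. Quadratic summability conditions on the displacement give weak convergence in [3,15]. Bounded velocities also appear in relativistic descent [16] and in nonconvex stochastic optimization [17], and general velocity-dependent damping is studied in [18]. To our knowledge, neither the acceleration produced by (4) alone nor the exact criteria below have been established before.

## 2. Preliminaries

We assume $\Omega\ne\emptyset$ and write $t_+=\max\{t,0\}$.

**Lemma 1** ([19]). *The operator $T$ is nonexpansive and, with $c=1-\nu/(2\rho)$,*
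$$\|Tx-z\|^2\le\|x-z\|^2-c\|x-Tx\|^2\qquad(x\in H,\ z\in\Omega).$$
*If $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $x\in\Omega$.*

**Lemma 2** ([5]). *Let $A=\partial g$ and $B=\nabla f$, where $g$ is proper, convex and lower semicontinuous, and $f$ is convex with $L$-Lipschitz gradient. Let $\nu\le1/L$, $F=f+g$ and $\Phi=2\nu(F-\min F)$. Then*
$$\Phi(Tw)+\|Tw-x\|^2\le\Phi(x)+\|w-x\|^2\qquad(w,x\in H).$$

The next lemma gives a meaning to (1) when $S$ is discontinuous.

**Lemma 3.** *Let $S:H\to H$ be $\kappa$-strongly monotone. There is a unique $a\in\Omega$ for which some $s\in H$ satisfies*
$$\langle s,x-a\rangle\ge0\ \ (x\in\Omega),\qquad\langle Sx-s,x-a\rangle\ge\kappa\|x-a\|^2\ \ (x\in H). \tag{5}$$
*If $S$ is continuous, then $s=Sa$, so $a$ solves (1).*

**Proof.** Let $M$ be a maximally monotone extension of $S-\kappa Id$. It has full domain, so $M+N_\Omega$ is maximally monotone and $\kappa Id+M+N_\Omega$ has a zero $a$ [19]. This gives (5).

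If $a'$ is another such point and $x=(a+a')/2$, then $\langle Sx,x-a\rangle\ge\kappa\|x-a\|^2$, and likewise for $a'$. Adding the two inequalities gives $a=a'$. For the last assertion, put $x=a+tu$ in (5) and let $t\downarrow0$. □

**Lemma 4.** *Let $a$ be as in Lemma 3, $0<\eta_n\to0$, $x_n\in H$ and $R_n\ge0$. Suppose that $R_{n_k}\to0$ and $x_{n_k}\rightharpoonup x$ always imply $x\in\Omega$. Then*
$$R_n+2\eta_n\langle Sx_n,x_n-a\rangle\ge\eta_n\big(\kappa\|x_n-a\|^2-o(1)\big).$$

**Proof.** By (5), it suffices to show that
$$\liminf_n\big(R_n/\eta_n+2\langle s,x_n-a\rangle+\kappa\|x_n-a\|^2\big)\ge0.$$
Suppose the expression is at most $-\varepsilon<0$ along a subsequence. Along it, $(x_n)$ is bounded and $R_n=O(\eta_n)$. A weak cluster point $x$ therefore lies in $\Omega$ and satisfies $2\langle s,x-a\rangle\le-\varepsilon$, contrary to (5). □

## 3. Main Results

**Assumption 1.** $A$ is maximally monotone, $B$ is $\rho$-cocoercive, $\Omega\ne\emptyset$ and $0<\nu<2\rho$. The map $S:H\to H$ is $\kappa$-strongly monotone and $\|Sx\|\le\iota(1+\|x\|)$, for some $\kappa,\iota>0$.

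**Algorithm 1: The hybrid forward–backward algorithm with a speed limit.** Choose $p_0,p_1\in H$. For $n=1,2,\dots$:

1. Set $v_n=p_n-p_{n-1}$ and $\mu_n=\tau_n/\max\{\tau_n,\|v_n\|\}$.
2. Set $m_n=\mu_nv_n$ and $w_n=p_n+m_n$.
3. Set $q_n=Tw_n$.
4. Set $h_n=\eta_nSq_n$ and $p_{n+1}=q_n-h_n$.

**Assumption 2.** The numbers $\tau_n,\eta_n$ are positive, $\eta_n\to0$, and
$$\tau_n^2+|\tau_n-\tau_{n+1}|=o(\eta_n). \tag{C}$$

The conditions (3) imply (C). With $a$ from Lemma 3, put
$$\psi_n=\|p_n-a\|^2,\qquad y_n=2\langle m_n,p_n-a\rangle.$$
Expanding squares gives
$$\|w_n-a\|^2\le\psi_n+y_n+\tau_n^2,\qquad y_{n+1}=\mu_{n+1}\big(\psi_{n+1}-\psi_n+\|v_{n+1}\|^2\big), \tag{6}$$
$$\psi_{n+1}=\|q_n-a\|^2-2\langle h_n,q_n-a\rangle+\|h_n\|^2. \tag{7}$$

### 3.1. Monotone inclusions

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run Algorithm 1, allowing each $\mu_n$ to be replaced by any smaller nonnegative number. Then $(p_n)$ is bounded, its weak cluster points lie in $\Omega$, and one of the following holds:*

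*(A) $p_n\to a$ strongly;*

*(B) $\sum\eta_n<\infty$, $\sum|\psi_{n+1}-\psi_n|<\infty$ and $\lim\psi_n>0$.*

*In particular, if $\sum\eta_n=\infty$, then $(p_n)$, $(w_n)$ and $(q_n)$ converge strongly to $a$.*

**Proof.** We measure the outward part of the inertial step by
$$\xi_n=(y_n)_+/\tau_n\in[0,2\sqrt{\psi_n}].$$

*Step 1: a distance estimate.* Since $v_{n+1}=m_n-(w_n-q_n)-h_n$ and $c\le1$,
$$\tfrac c6\|v_{n+1}\|^2\le\tfrac c2\|w_n-q_n\|^2+\tau_n^2+\|h_n\|^2.$$
Combine this with (6), (7) and Lemma 1. Then apply Lemma 4 with $x_n=q_n$ and $R_n=\frac c2\|w_n-q_n\|^2$. The result is
$$\psi_{n+1}-\psi_n+\tfrac c6\|v_{n+1}\|^2\le y_n+2\tau_n^2+2\|h_n\|^2-\eta_n\big(\kappa\|q_n-a\|^2-o(1)\big).$$
Linear growth gives $\|h_n\|\le C\eta_n(1+\|q_n-a\|)$, and hence $\psi_{n+1}\le\frac32\|q_n-a\|^2+o(1)$. For large $n$, the right side is therefore at most $y_n-\eta_n(\frac\kappa2\psi_{n+1}-o(1))$.

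Since $\xi_n\le2\sqrt{\psi_{n+1}}+2\|v_{n+1}\|$, we also have
$$y_n\le\tau_{n+1}\xi_n+|\tau_n-\tau_{n+1}|\big(2+\psi_{n+1}+\|v_{n+1}\|^2\big).$$
Write $\tau=\tau_{n+1}$ and $v=v_{n+1}$. Condition (C) implies $\tau^2=o(\eta_n)$, and we obtain
$$\psi_{n+1}-\psi_n+\tfrac c8\|v\|^2+4\tau^2\le\tau\xi_n-\eta_n\big(\tfrac\kappa3\psi_{n+1}-o(1)\big).$$
Fix $\varepsilon>0$. For all large $n$ with $\psi_{n+1}\ge\varepsilon$, it follows that
$$\psi_{n+1}-\psi_n+\tfrac c8\|v\|^2+4\tau^2\le\tau z,\qquad z=\xi_n-b,\quad b=\frac{\kappa\varepsilon\eta_n}{4\tau}. \tag{8}$$

*Step 2: a Lyapunov function.* Let $n$ be such an index. If $\|v\|\le2\tau$, then (6), (8) and $\mu_{n+1}\le1$ give $\xi_{n+1}\le z_+$. Otherwise $\mu_{n+1}\le\tau/\|v\|\le1/2$, and they give $\xi_{n+1}\le z_+/2+\|v\|$. In both cases
$$\xi_{n+1}^2\le z_+^2+2\|v\|^2.$$
For $0<\theta\le c/32$, put $V_n^\theta=\psi_n+\theta\xi_n^2$. Then $\psi_n\le V_n^\theta\le2\psi_n$, and
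$$V_{n+1}^\theta-V_n^\theta+\tfrac c{16}\|v\|^2\le\tau z+\theta(z_+^2-\xi_n^2).$$
For large $n$ we have $2\theta b\ge\tau$. If $z\le0$, the right side equals $\tau\xi_n-\theta\xi_n^2-\tau b$. If $z>0$, it equals $(\tau-2\theta b)z-\theta b^2\le-\theta b^2$. In both cases it is at most $\tau^2/(4\theta)-\tau b\le-\tau b/2$. Thus, for $n\ge n(\varepsilon,\theta)$,
$$\psi_{n+1}\ge\varepsilon\quad\Longrightarrow\quad V_{n+1}^\theta\le V_n^\theta-\tfrac c{16}\|v_{n+1}\|^2-\tfrac{\kappa\varepsilon}8\eta_n. \tag{9}$$

*Step 3: conclusion.* By (9), $V_{n+1}^\theta\le\max\{V_n^\theta,2\varepsilon\}$ for large $n$. If $\liminf\psi_n=0$, this gives $\limsup\psi_n\le2\varepsilon$ for every $\varepsilon$, which is (A).

Otherwise there is $\varepsilon>0$ with $\psi_n\ge\varepsilon$ eventually. Then (9) shows that each sequence $V^\theta$ is eventually decreasing, and that $\sum\eta_n$ and $\sum\|v_n\|^2$ are finite. Since $\psi_n=2V_n^{\theta/2}-V_n^\theta$, we obtain (B).

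In either case the iterates are bounded and $v_n\to0$. Hence $w_n-Tw_n=m_n-v_{n+1}-h_n\to0$, and Lemma 1 places the weak cluster points in $\Omega$. □

**Remark 1.** The cap $\mu_n\le1$ is essential. Consider the uncapped rule of [1] with $\tau_n\to0$, $\eta_n=O(\tau_n)$, $\eta_n<1$ and $\sum\eta_n=\infty$. Take $H=\mathbb R$, $A=B=0$, $S=Id$ and $p_1\ne0$, and suppose that $p_n\to0$.

The sequence is not eventually zero, because $p_n=p_{n+1}=0$ forces $p_{n-1}=0$. Thus $v_n\ne0$ infinitely often. Eventually $|v_{n+1}-m_n|=\eta_n|w_n|\le\tau_n/2$. From then on, a nonzero velocity keeps its sign and satisfies $|v_{n+1}|\ge\tau_n/2$. Since $\sum\tau_n=\infty$, this contradicts convergence.

### 3.2. Convex problems and acceleration

**Assumption 3.** $A=\partial g$, $B=\nabla f$ and $\nu\le1/L$, as in Lemma 2.

We add to the usual energy a *truncated* multiple of $y_n$. When the truncation is active, the iterate is heading toward $a$ at a definite rate. When it is inactive, the energy removed by the speed limit pays for the change that the limit causes in $y_n$.

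Given positive weights $\gamma_n$, define
$$E_n=\Phi(q_{n-1})+\|m_n\|^2,\qquad\mathcal L_n=E_n+(\tau_n^2+\gamma_ny_n)_+,$$
$$W_n=\Phi(q_n)+2\langle h_n,q_n-a\rangle-\|h_n\|^2-2\tau_n^2,$$
$$d_n=\|h_{n-1}\|+\|h_n\|,\qquad r_n=4d_n\tau_n+3d_n^2.$$
Let $\chi_n=1$ if $\gamma_ny_n\ge-\tau_n^2$, and $\chi_n=0$ otherwise.

**Lemma 5.** *Let Assumption 3 hold, let $a$ be any point of $\Omega$, and let $n\ge2$. Suppose that*
$$\tau_{n+1}\le\tau_n,\qquad\gamma_{n+1}\le\gamma_n\le\tfrac12,\qquad\tau_{n+1}^2/\gamma_{n+1}\le\tau_n^2/\gamma_n.$$
*Then Algorithm 1 satisfies $E_{n+1}\le E_n+r_n$ and*
$$\psi_{n+1}-\psi_n\le y_n-W_n-\tau_n^2, \tag{10}$$
$$\mathcal L_{n+1}\le\mathcal L_n+r_n-\chi_{n+1}\gamma_{n+1}W_n. \tag{11}$$

**Proof.** Inequality (10) follows from (6), (7) and Lemma 2 with $x=a$.

Write $\tau,\gamma,v$ for the quantities with index $n+1$, and put $e=(\|v\|-\tau)_+$. Then
$$\|v\|\le\tau+e,\qquad\|v\|^2=\|m_{n+1}\|^2+2\tau e+e^2,\qquad1/\mu_{n+1}=1+e/\tau.$$
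Lemma 2 with $x=q_{n-1}$ reads
$$\Phi(q_n)+\|v+h_n-h_{n-1}\|^2\le\Phi(q_{n-1})+\|m_n-h_{n-1}\|^2.$$
The square on the left is at least $\|v\|^2-2d_n(\tau+e)$. The one on the right is at most $\|m_n\|^2+2d_n\tau_n+d_n^2$. Using $2d_ne\le e^2/2+2d_n^2$, we get
$$E_{n+1}\le E_n+r_n-2\tau e-e^2/2. \tag{12}$$
If $\chi_{n+1}=0$, then $\mathcal L_{n+1}=E_{n+1}$, and (11) follows.

Let $\chi_{n+1}=1$. By (6) and (10),
$$(1+e/\tau)y_{n+1}\le y_n-W_n+2\tau e+e^2.$$
Multiply by $\gamma\le1/2$ and use $-\gamma y_{n+1}\le\tau^2$. This yields
$$\tau^2+\gamma y_{n+1}\le\tau^2+\gamma y_n-\gamma W_n+2\tau e+e^2/2.$$
Finally, $\tau^2+\gamma y_n=\gamma(\tau^2/\gamma+y_n)\le(\tau_n^2+\gamma_ny_n)_+$ by the monotonicity hypotheses. Adding (12) proves (11). □

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $(\tau_n)$ and $(\eta_n)$ are nonincreasing and that $(n\tau_n)$ is eventually monotone.*

*(i) If $\sum(\eta_n+n\tau_n^2)=\infty$, then the sequences $(p_n)$, $(w_n)$ and $(q_n)$ of Algorithm 1 converge strongly to $a$.*

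*(ii) If $(n\tau_n)$ is eventually nondecreasing, $\eta_n=O(\tau_n)$ and $\eta_{n-1}/\eta_n=1+O(1/n)$, then (i) applies and*
$$F(q_n)-\min F=o(\eta_n).$$

**Proof.** The iterates are bounded by Theorem 1. Hence $\|h_n\|\le C\eta_n$, and Lemma 4 with $R_n=\Phi(q_n)/2$ gives
$$r_n\le C\eta_{n-1}(\tau_n+\eta_{n-1}),\qquad W_n\ge\tfrac12\Phi(q_n)+\eta_n\big(\kappa\psi_{n+1}-o(1)\big). \tag{13}$$
Below, $K$ is a parameter. The constants $C,C_1,C_2,c_1$ do not depend on $K$, although the index from which an estimate holds may do so.

(i) Suppose that alternative (B) of Theorem 1 holds. Then $\sum n\tau_n^2=\infty$. Put $\sigma_n=\tau_n$ if $(n\tau_n)$ is eventually nondecreasing, and $\sigma_n=1/n$ otherwise. Let $t_n=\tau_n/\sigma_n$. In both cases $(\sigma_n)$ and $(t_n)$ are eventually nonincreasing, $\sigma_n\to0$, and
$$\frac{\sigma_n}{\sigma_{n+1}}\le1+\frac1n\le1+C\sigma_{n+1},\qquad\sigma_n\tau_n=o(\eta_n),\qquad\sum t_n^2\sigma_n=\infty. \tag{14}$$
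In the second case, the middle relation follows from (C) and $\tau_n/(n+1)\le\tau_n-\tau_{n+1}$.

For large $n$, Lemma 5 applies with $\gamma_n=K\sigma_n$. Put $U_n=\mathcal L_n+\eta_{n-1}$. Since $|y_n|\le C\tau_n$, (C) and (14) give $U_{n+1}\le\Phi(q_n)+2\eta_n$ eventually. Since $\lim\psi_n>0$, (13) then gives
$$W_n\ge c_1U_{n+1}>0. \tag{15}$$

If $\chi_n=0$, then (10) and (15) imply $\psi_{n+1}-\psi_n\le-t_n^2\sigma_n/K$. The sequence $(\psi_n)$ has bounded variation, so
$$\sum(1-\chi_n)t_n^2\sigma_n<\infty. \tag{16}$$

On the other hand, (11), (13), (15) and $\eta_n\le\eta_{n-1}\le U_n$ give
$$(1+c_1K\chi_{n+1}\sigma_{n+1})U_{n+1}\le\big(1+C(\tau_n+\eta_{n-1})\big)U_n.$$
Let $\ell_n=\log(U_n/\tau_n^2)$, which is eventually nonnegative. Taking logarithms and using (14), we find
$$\ell_{n+1}\le\ell_n+\big(C_1-\tfrac12c_1K\chi_{n+1}\big)\sigma_{n+1}+C\eta_{n-1}+2\log\frac{t_n}{t_{n+1}}.$$
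Choose $K$ with $c_1K/2=C_1+1$. Multiply by $t_{n+1}^2\le t_n^2$ and use $\log x\le x-1$. We obtain
$$t_{n+1}^2\ell_{n+1}\le t_n^2\ell_n-t_{n+1}^2\sigma_{n+1}+\Big[(C_1+1)(1-\chi_{n+1})t_{n+1}^2\sigma_{n+1}+C\eta_{n-1}+2t_{n+1}(t_n-t_{n+1})\Big].$$
The bracket is summable by (16), alternative (B) and the monotonicity of $(t_n)$. By (14), $t_n^2\ell_n\to-\infty$, which is impossible. Hence (A) holds.

(ii) Here $\tau_n\ge1/(Cn)$, so (i) applies. Take $\gamma_n=K\tau_n$. Since $y_n=o(\tau_n)$, we eventually have $\chi_n=1$ and $\mathcal L_{n+1}\le\Phi(q_n)+3\tau_n^2$. Thus $W_n\ge\frac12\mathcal L_{n+1}-o(\eta_n)$.

The hypotheses give $r_n=O(\eta_n\tau_{n+1})$ and $\eta_{n-1}/\eta_n=1+O(\tau_{n+1})$. For $u_n=\mathcal L_n/\eta_{n-1}$ and large $n$, inequality (11) becomes
$$\big(1+\tfrac K2\tau_{n+1}\big)u_{n+1}\le(1+C_2\tau_{n+1})u_n+C_2\tau_{n+1}.$$
Let $K>2C_2$ and $u^*=C_2/(K/2-C_2)$. Then
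$$u_{n+1}-u^*\le\frac{1+C_2\tau_{n+1}}{1+K\tau_{n+1}/2}\,(u_n-u^*).$$
Since $\sum\tau_n=\infty$, it follows that $\limsup\Phi(q_n)/\eta_n\le\limsup u_n\le u^*$. Let $K\to\infty$. □

**Remark 2.** Given positive numbers $\omega_n\to\infty$, put $\omega_n'=\inf_k\omega_k\max\{1,n/k\}$. Then $\omega_n'\le\omega_n$, the sequence $(\omega_n')$ is nondecreasing and unbounded, and $(\omega_n'/n)$ is nonincreasing. The schedule $\tau_n=1/n$, $\eta_n=\omega_n'/n^2$ satisfies the hypotheses of Theorem 2(ii). It gives
$$p_n\to a,\qquad F(q_n)-\min F=o(\omega_n/n^2)$$
on every problem satisfying Assumptions 1 and 3.

### 3.3. The conditions are exact

Call a schedule *regular* if:

- $(\tau_n)$ and $(\eta_n)$ are positive, nonincreasing and tend to zero;
- $(n\tau_n)$ is eventually monotone;
- $\tau_n^2/\eta_n$ and $(\tau_n-\tau_{n+1})/\eta_n$ have limits in $[0,\infty]$.

This covers the usual decreasing schedules made of powers of $n$ and $\log n$.

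**Theorem 3.** *Let $H$ be infinite-dimensional and let the schedule be regular.*

*(i) Algorithm 1 converges strongly to $a$, for all data satisfying Assumption 1 and all initial points, if and only if (C) holds and $\sum\eta_n=\infty$.*

*(ii) It does so for all data satisfying Assumptions 1 and 3 and all initial points if and only if (C) holds and $\sum(\eta_n+n\tau_n^2)=\infty$.*

**Proof.** Sufficiency is contained in Theorems 1 and 2. All the counterexamples below have $B=0$, $\nu=1$, linear $A$ and $S$, $a=0$ and $p_0=p_1$. They extend to $H$ by taking $A=0$ and $S=\kappa Id$ on an orthogonal complement.

*Step 1: $\tau_n^2=o(\eta_n)$ is necessary in (i) and (ii).* Otherwise regularity gives $\eta_n=O(\tau_n^2)$. In the real Hilbert space $\mathbb C$, take $A=0$, $Sx=\kappa(1-i)x$ and $p_1=1$. Choose $\kappa$ so that $\alpha_n:=\kappa\eta_n\le1/30$. With $Jx=(1+2i)x$, we have
$$\langle x,Jx\rangle=|x|^2,\qquad\langle(1-i)x,Jx\rangle=-|x|^2.$$
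Put $b_n=\langle m_n,Jp_n\rangle/\tau_n$, so that $b_1=0$ and $b_n\le\sqrt5|p_n|$. Since $v:=v_{n+1}=m_n-\alpha_n(1-i)(p_n+m_n)$,
$$\langle v,Jp_{n+1}\rangle=\tau_nb_n+|v|^2+\alpha_n|p_n|^2-\alpha_n\langle(1-i)m_n,Jp_n\rangle.$$
Moreover, $|m_n|\le2|v|+2\alpha_n|p_n|$. The last term above therefore has modulus at most $|v|^2/2+30\alpha_n^2|p_n|^2$. By induction, $b_n>0$ for $n\ge2$, and
$$b_{n+1}\ge\frac{\tau_nb_n+|v|^2/2}{\max\{\tau_n,|v|\}}.$$

Suppose that $p_n\to0$. If $|v|\le\tau_n$, then $b_{n+1}\ge b_n$. If $|v|>\tau_n$, then
$$b_n(|v|-\tau_n)\le\sqrt2\,b_n\alpha_n|w_n|=o(\tau_n^2),$$
so again $b_{n+1}\ge b_n$ for large $n$. This contradicts $0<b_n\le\sqrt5|p_n|\to0$.

*Step 2: the series must diverge.* Suppose that $\sum\eta_n<\infty$. By Step 1, we may assume $\sum\tau_n^2<\infty$. In case (ii), suppose also that $\sum n\tau_n^2<\infty$.

Regard $\ell^2(\mathbb N_0;\mathbb C)$ as a real space. Take $S=\kappa Id$ with $\kappa\sum\eta_n\le1/16$. Let $A=\operatorname{diag}(\lambda_j)$, where $\lambda_0=0$ and, for $j\ge1$,
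$$\lambda_j=i\,2^{-j/2-2}\ \text{ in case (i)},\qquad\lambda_j=2^{-j-4}\ \text{ in case (ii)}.$$
In case (ii), $A$ is the gradient of a convex quadratic. Let $p_1=(\delta_j)$, with $\delta_0=1$ and $\delta_j=20\tau_{2^{j-1}}/|\lambda_j|$. Since $(\tau_n)$ is nonincreasing, dyadic summation shows that $p_1\in\ell^2$ in both cases.

The coordinates satisfy $p_{n+1}^j=\theta_n^jw_n^j$, where $\theta_n^j=(1-\kappa\eta_n)/(1+\lambda_j)$. Our choices give $|\theta_n^j|\le1$ and
$$\sum_{n\le N}\log\frac1{|\theta_n^j|}\le\frac14\qquad\text{if } j=0\text{ or }N\le2^j. \tag{17}$$

We prove by induction that $\mu_n\le1/4$ for $n\ge2$. Let $N\ge1$, assume the bound for $2\le n\le N$, and take $j$ as in (17). Put $x_n=|p_n^j|$ and $l_n=(\log(x_{n-1}/x_n))_+$, so that $l_1=0$. If $n\le N$ and $l_n\le1/2$, then
$$|w_n^j|\ge(1+\mu_n)x_n-\mu_nx_{n-1}\ge x_n\Big(1-\frac{e^{l_n}-1}4\Big)\ge x_ne^{-l_n/2}.$$
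Hence $l_{n+1}\le l_n/2+\log(1/|\theta_n^j|)\le1/2$. Summing and using (17) gives $\sum_{n\le N+1}l_n\le1/2$. Therefore
$$|w_N^j|\ge|p_{N+1}^j|\ge\delta_j/2. \tag{18}$$
Now choose $j$ with $2^{j-1}\le N<2^j$. Since $|1-\theta_N^j|\ge|\lambda_j|/2$,
$$\|v_{N+1}\|\ge|1-\theta_N^j|\,|w_N^j|-\tau_N\ge5\tau_{2^{j-1}}-\tau_N\ge4\tau_{N+1}.$$
This completes the induction. By (18) with $j=0$, we have $|p_n^0|\ge1/2$ for all $n$. Even weak convergence to $a$ fails.

*Step 3: $\tau_n-\tau_{n+1}=o(\eta_n)$ is necessary.* Otherwise regularity gives $\eta_n=O(\tau_n-\tau_{n+1})$, so $\sum\eta_n<\infty$. By Step 2, we may assume $\sum n\tau_n^2=\infty$. As $n\tau_n\le\sum_{k\le n}\tau_k$, this forces $\sum\tau_n=\infty$.

In $\mathbb R$, take $A=0$, $S=\kappa Id$ with $0<\kappa\eta_1<1$, and $p_1=t\ge\tau_2/(\kappa\eta_1)$. Then $|m_2|=\tau_2$. Suppose that $p_n\to0$. For large $n$,
$$|v_{n+1}-m_n|=\kappa\eta_n|w_n|\le\tau_n-\tau_{n+1}.$$
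If $|m_n|=\tau_n$ at such an index, all later velocities have the same sign and satisfy $|v_k|\ge\tau_k$. This is impossible, so there is a last index $N$ with $|m_N|=\tau_N$.

From index $N$ on, $(p_n,m_n)$ evolves by the linear maps
$$(p,m)\mapsto\big((1-\kappa\eta_n)(p+m),\ (1-\kappa\eta_n)(p+m)-p\big).$$
Their determinants $1-\kappa\eta_n$ have a positive infinite product. The states at time $N$ whose linear orbits tend to zero therefore form a proper subspace of $\mathbb R^2$. Given $\kappa$, $N$ and the sign of $m_N$, at most one value of $p_N$ is possible.

For $2\le n\le N$, record whether $m_n=\tau_n$, $m_n=-\tau_n$ or $|m_n|<\tau_n$. There are countably many such finite records. For each of them, $p_N=P(\kappa)t+Q(\kappa)$, where $P$ and $Q$ are polynomials and $P(0)=1$. Choose $\kappa$ outside the countable set of roots of all the polynomials $P$. Each record then admits at most one $t$ for which $p_n\to0$. Convergence thus fails for all but countably many $t$ in the stated range. □

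**Remark 3.** For $\tau_n=n^{-\alpha}$ and $\eta_n=n^{-\beta}$ with $\alpha,\beta>0$, the conditions compare as follows.

| Setting | Parameter range |
|---|---|
| Conditions (3) of [1] | $\beta<\alpha$ and $\beta\le1$ |
| Algorithm 1, all monotone problems (exact) | $\beta<2\alpha$ and $\beta\le1$ |
| Algorithm 1, all convex problems (exact) | $\beta<2\alpha$ and $\min\{\alpha,\beta\}\le1$ |

For $\eta_n=n^{-2}$ and $\tau_n=1/(n\log^\alpha(n+1))$ with $\alpha\ge0$, convergence on all convex problems holds exactly when $0<\alpha\le1/2$. In particular, (C) and $\sum\tau_n=\infty$ do not suffice.

The acceleration in Theorem 2 is unavailable under (3), however the inertial coefficients are chosen.

**Proposition 1.** *Let prescribed positive sequences $(\tau_n)$ and $(\eta_n)$ satisfy (3). There are a convex quadratic $f$ on $\ell^2$ with $1$-Lipschitz gradient and a vector $b$ with the following property. For $A=0$, $B=\nabla f$, $\nu=1$ and $Sx=x-b$, no run of (2) with $\|w_n-p_n\|\le\tau_n$ satisfies $f(q_n)-\min f=O(n^{-1-\varepsilon})$ for any $\varepsilon>0$.*

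**Proof.** Since $\sum\eta_n=\infty$, infinitely many powers of two $N\ge2$ satisfy $\sum_{N\le n<2N}\eta_n\ge(\log N)^{-2}$. Choose among them a sequence $(N_j)$ so sparse that
$$b_j=\frac1{\log N_j}+4\sup_{n\ge N_j}\frac{\tau_{n+1}}{\eta_n}$$
defines an element of $\ell^2$. Put $f(x)=\frac12\sum_jx_j^2/N_j$.

Suppose that $f(q_n)=O(n^{-1-\varepsilon})$, and write $N=N_j$. Then $q_n^j=O(N^{-\varepsilon/2})$ uniformly for $N\le n\le2N$. For large $j$ and $N\le n<2N$, iteration (2) gives
$$q_{n+1}^j-q_n^j+\frac{q_{n+1}^j}{N-1}=\eta_n(b_j-q_n^j)+(w_{n+1}^j-p_{n+1}^j)\ge\frac{\eta_nb_j}2.$$
Summation gives $O(N^{-\varepsilon/2})\ge\frac12(\log N)^{-3}$, a contradiction. □

### 3.4. The speed limit without the hybrid term

**Algorithm 2.** Run Algorithm 1 with $\eta_n=0$ and $p_0=p_1$.

**Theorem 4.** *Let Assumption 3 hold and $\Omega\ne\emptyset$. Let $D>0$ satisfy $D\ge F(p_1)-\min F$, and put $\tau_1=\sqrt{2\nu D/15}$. Suppose that, for some $\vartheta\in[0,1]$ and $R\ge\tau_1$,*
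$$\operatorname{dist}(x,\Omega)\le R\Big(\frac{F(x)-\min F}D\Big)^{\vartheta/2}\quad\text{whenever }0<F(x)-\min F\le D. \tag{19}$$
*Define*
$$\gamma_n=\frac{\tau_1}{3R}\Big(\frac{\tau_n}{\tau_1}\Big)^{1-\vartheta},\qquad\tau_{n+1}=\frac{\tau_n}{1+\gamma_n/4}.$$
*Then Algorithm 2 satisfies $F(p_n)-\min F\le8\tau_n^2/\nu$ for all $n\ge1$.*

**Proof.** With $q_0=p_1$ and $h_0=0$, Lemma 5 holds for $n\ge1$ with $r_n=0$. In particular, $(E_n)$ is nonincreasing. Let $a_n$ be the projection of $p_n$ onto $\Omega$, and display the dependence of $y_n$ and $\mathcal L_n$ on the reference point.

We prove that $\mathcal L_n(a_n)\le16\tau_n^2$, which implies the assertion. It holds for $n=1$. Assume it for $n$. Then $\Phi(p_{n+1})\le\min\{15\tau_1^2,16\tau_n^2\}$. Since $\tau_n/\tau_{n+1}\le13/12$, condition (19) gives
$$\|p_{n+1}-a_{n+1}\|\le\tfrac32R(\tau_{n+1}/\tau_1)^\vartheta=\frac{\tau_{n+1}}{2\gamma},\qquad\gamma:=\gamma_{n+1}.$$
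Hence $\gamma|y_{n+1}(a_{n+1})|\le\tau_{n+1}^2$ and $\mathcal L_{n+1}(a_{n+1})\le\Phi(p_{n+1})+3\tau_n^2$.

Monotonicity of the projection gives $y_{n+1}(a_n)\ge y_{n+1}(a_{n+1})$. Thus (11) applies at $a_n$ with $\chi_{n+1}=1$, and
$$\mathcal L_{n+1}(a_{n+1})\le\mathcal L_{n+1}(a_n)\le16\tau_n^2-\gamma\big(\Phi(p_{n+1})-2\tau_n^2\big).$$
It follows that $(1+\gamma)\mathcal L_{n+1}(a_{n+1})\le(16+5\gamma)\tau_n^2$. From $\gamma_n\le\min\{1/3,13\gamma/12\}$ we get $\tau_n^2\le(1+3\gamma/5)\tau_{n+1}^2$. Finally, $(16+5\gamma)(1+3\gamma/5)\le16(1+\gamma)$ for $\gamma\le1/3$, which closes the induction. □

**Remark 4.** Solving the recursion for $\tau_n$ gives three regimes.

- For $\vartheta=0$, we have $F(p_{n+1})-\min F\le1152R^2/(\nu n^2)$.
- For $0<\vartheta<1$, the rate is $O(n^{-2/(1-\vartheta)})$.
- If $F-\min F\ge\frac\zeta2\operatorname{dist}(\cdot,\Omega)^2$ on the sublevel set and $0<\nu\zeta\le1$, take $\vartheta=1$ and $R=\sqrt{2D/\zeta}$. The rate is then $O\big((1+\sqrt{\nu\zeta}/47)^{-2n}\big)$.

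For $\nu=1/L$, these are the orders attained by Nesterov's method and its scheduled restarts [4,20]. The constants have not been optimized.

## 4. Application to Sparse Reconstruction

We specialize the guarantees to the model tested in [1]; no computations are reported. Let
$$F(x)=\tfrac12\|Qx-b\|_2^2+\alpha\|x\|_1,\qquad\nu=\|Q\|^{-2},$$
with $Q\ne0$, $b\ne0$ and $\alpha>0$. Here $T$ is a gradient step followed by soft thresholding.

When $F$ has several minimizers, one may seek the one that minimizes $\frac12\|x\|_2^2+\|\Lambda x\|_1$, where $\Lambda$ is a difference matrix. The map
$$Sx=x+\Lambda^\top\operatorname{sgn}(\Lambda x)$$
is discontinuous, but it satisfies Assumption 1. The desired point satisfies (5), so it equals $a$. Theorem 2 with $\tau_n=1/n$ and $\eta_n=\log(n+1)/n^2$ gives
$$q_n\to a,\qquad F(q_n)-\min F=o(n^{-2}\log n).$$
No proximal map involving $\|\Lambda\cdot\|_1$ is needed. The same guarantees hold, for the corresponding point $a$, after any skew-symmetric linear map is added to $S$.

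If selection is not required, take $p_1=0$ and $D=\frac12\|b\|^2$. Points of the sublevel set in (19) have norm at most $\|b\|^2/\alpha$, and minimizers have norm at most half of this. Theorem 4 therefore gives the rate $O(n^{-2})$ with $\vartheta=0$ and the computable value $R=\max\{\tau_1,3\|b\|^2/(2\alpha)\}$.

## 5. Conclusions

For regular schedules in infinite dimension, we determined exactly when the hybrid forward–backward algorithm with a speed limit converges on all monotone problems, and when it converges on all composite convex problems. The two criteria differ by the single term $n\tau_n^2$. On convex problems this term permits summable hybrid weights, and strong selection then comes with an objective rate arbitrarily close to $n^{-2}$. We leave open whether a speed limit chosen from the iterates can remove the remaining slowly growing factor for every strongly monotone $S$ of linear growth.
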